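# The Price of Group Privacy in Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Under task-global differential privacy, each of $T$ task-owners hides each of its $m$ records from an untrusted meta-learner. Since one secret can occupy several records, Li et al. (2019) extended this guarantee to arbitrary groups of $k$ records, multiplying the privacy term of their transfer-risk bound by at least $k^2$. We determine the optimal multiplier, up to logarithmic factors, for convex losses with quadratic growth in dimension $d$. Under their notion of task similarity it is $\min\{k^2,m\}$. Protecting every set of $\sqrt m$ records therefore costs as much as protecting the whole dataset, even when all tasks have the same population risk. Given enough tasks and smooth losses, the multiplier falls to $\min\{k^2,\,k+km\sigma^2,\,m\}$ if the second moments of the gradients differ across tasks by $\sigma^2\ge1/d$, and to $\min\{k^2,\,k+k\sqrt{m/d},\,m\}$ if the tasks are identical. The matching lower bounds allow arbitrary interaction and arbitrary non-private fine-tuning.

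## 1 Introduction

A meta-learner uses messages from many related tasks to help a new task learn from few examples. These messages can expose the data behind them. Li et al. (2019) proposed *task-global* differential privacy (DP), which protects single records, as a more accurate alternative to *local* DP, which protects a task's entire dataset.

A single record is often the wrong unit. A secret may recur in several text messages, and a hospital may treat several members of a family without knowing that they are related. Li et al. therefore also consider protecting every set of $k$ records. Their Theorem 3.1 bounds the transfer risk by
$$\tilde O\left(\frac V{\sqrt m}+\frac{\alpha D^2}T+\frac1\alpha\max\left\{\frac{d\log(1/\delta)}{\varepsilon^2m^2},\frac1m\right\}\right),$$
where $V$ is the spread of the task minimizers, $\alpha$ the growth constant and $D$ the diameter of the domain. Their Corollary 3.1 runs the same method with budget $\varepsilon/k$. This multiplies the privacy term by at least $k^2$ and adds a term cubic in $k$.

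We ask for the smallest possible multiplier, which we call the *price* of group privacy. As $k$ grows from $1$ to $m$, the price shows how much of the advantage of task-global DP over local DP survives. Our contributions are:

1. Under the similarity assumption of Li et al., the price is $\min\{k^2,m\}$. Their quadratic dependence cannot be improved below $k=\sqrt m$, and at that point the whole advantage over local DP is gone.
2. A second kind of similarity lowers the price. We find its exact dependence on how much the second moments of the gradients vary across tasks. This quantity does not affect the price at $k=1$ or $k=m$, but can change it by a factor of $\sqrt m$ in between.
3. For identical tasks, which is the i.i.d. setting of federated learning, the price is $\min\{k^2,\,k+k\sqrt{m/d},\,m\}$ once there are enough tasks. The gradient distribution may have any shape.

### 1.1 Related Work

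**Private Learning Across Tasks.** For $k=1$ and a single shared model, Lowy and Razaviyayn (2023) and Gao et al. (2024) give optimal convex rates without a trusted server. Liu et al. (2022) study personalization under the same constraint. Converting a record-level guarantee to groups costs $k^2$ (Bun and Steinke, 2016). Without privacy, Denevi et al. (2019) analyze the proximal meta-gradient that we use, and Chen et al. (2023) give minimax bounds for personalization.

**User-Level Privacy.** If the protected groups form a known partition of i.i.d. records, the squared privacy error grows only linearly in $k$ (Levy et al., 2021; Ghazi et al., 2023). Kent et al. (2024) treat estimation in the local case $k=m$ with identical users. Those arguments use concentration within each fixed group. We must protect all $\binom mk$ groups, including ones that depend on the data. We know of no earlier minimax rates for this requirement in meta-learning or federated learning.

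**Techniques.** Our lower bounds follow the Fisher-information approach of Barnes et al. (2020) and Cai et al. (2024). The new ingredients are Instances 2 and 3 of Appendix B. Stabilizing data weights with a strongly convex objective is an idea of Kothari et al. (2022). Extending a statistic from typical datasets goes back at least to Kasiviswanathan et al. (2013). Noise shaped by the square root of the covariance appears in Aumüller et al. (2024).

## 2 Group Privacy in a Meta-Learning Context

### 2.1 Tasks and Transfer Risk

Let $\Theta\subset\mathbb R^d$ be compact and convex. A record is a differentiable convex loss $\ell:\mathbb R^d\to\mathbb R$ with $\|\nabla\ell\|\le G$ on $\Theta$. A task is a distribution $\mathcal P$ over records whose risk $\ell_{\mathcal P}=\mathbb E_{\mathcal P}\ell$ is finite and has quadratic growth around some $\theta_{\mathcal P}\in\Theta$:
$$\ell_{\mathcal P}(\theta)-\ell_{\mathcal P}(\theta_{\mathcal P})\ge\tfrac\alpha2\|\theta-\theta_{\mathcal P}\|^2\qquad\forall\,\theta\in\Theta.$$

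We draw $T$ training tasks and one test task independently from a meta-distribution $\mathcal Q$. Each receives $m$ i.i.d. records. The test task computes $\hat\theta\in\Theta$ from its own records and the training transcript, with no privacy constraint. The *transfer risk* is $\mathbb E[\ell_{\mathcal P}(\hat\theta)-\ell_{\mathcal P}(\theta_{\mathcal P})]$ on the test task.

### 2.2 Threat Model

The training tasks and the meta-learner write finitely many messages to a public transcript $\Pi$. Each message depends on the sender's data, the sender's private coins and the earlier messages. The earlier messages also determine who speaks next.

For $1\le k\le m$, a protocol is **$k$-group private** if
$$\mathbb P[\Pi\in E]\le e^\varepsilon\,\mathbb P[\Pi'\in E]+\delta$$
for all events $E$, whenever $\Pi$ and $\Pi'$ come from inputs that differ in at most $k$ records of one task. Thus $k=1$ is task-global DP and $k=m$ is local DP. Throughout, $\varepsilon,\delta\in(0,1)$.

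### 2.3 Three Degrees of Task Similarity

Let $\phi^*=\mathbb E\,\theta_{\mathcal P}$. Call $\mathcal Q$ *regular* if all losses are $\beta$-smooth and $\nabla\ell_{\mathcal P}(\theta_{\mathcal P})=0$ for all tasks, and write $\kappa=\beta/\alpha\ge1$. Let
$$M_{\mathcal P}(\theta)=\mathbb E_{\ell\sim\mathcal P}\nabla\ell(\theta)\nabla\ell(\theta)^\top,\qquad\bar M=\mathbb E_{\mathcal P\sim\mathcal Q}M_{\mathcal P}.$$
We study three classes of meta-distributions, whose parameters are known to the learner.

- $\mathcal C(V)$ contains all $\mathcal Q$ with $\frac12\mathbb E\|\theta_{\mathcal P}-\phi^*\|^2\le V^2$. This is the similarity notion of Li et al.
- $\mathcal C(V,\sigma)$, for $\sigma^2\in[1/d,1]$, contains the regular members of $\mathcal C(V)$ with $M_{\mathcal P}(\theta)\preceq2\bar M(\theta)+\sigma^2G^2I$ for all tasks and all $\theta\in\Theta$. This last condition is vacuous at $\sigma=1$.
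- $\mathcal C_{\rm id}$ contains the regular $\mathcal Q$ supported on a single task.

All of our rates have the form
$$\mathcal R(U,\Lambda)=\min\left\{\frac{G^2}{\alpha m},\;U+\frac{G^2}{\alpha mT}\left(1+\frac{d\,\Lambda}{\varepsilon^2m}\right)\right\},$$
where $U$ reflects the spread of the minimizers and $\Lambda$ is the price.

| Class | Price | Order of $k$ at which the price reaches that of local DP |
|---|---|---|
| $\mathcal C(V)$ | $\min\{k^2,m\}$ | $\sqrt m$ |
| $\mathcal C(V,\sigma)$ | $\Lambda_\sigma=\min\{k^2,\,k+km\sigma^2,\,m\}$ | $\max\{\sqrt m,\min\{m,\sigma^{-2}\}\}$ |
| $\mathcal C_{\rm id}$ | $\Lambda_{\rm id}=\min\{k^2,\,k+k\sqrt{m/d},\,m\}$ | $\min\{m,\sqrt{md}\}$ |

We set $c=\sqrt{2\log(2/\delta)}/\varepsilon$ and $L=C_0\log(2dmT)$ for a large absolute constant $C_0$. The notation $\tilde O$ hides powers of $L$ and $\log(2/\delta)$, $\tilde\Omega$ hides powers of $L$, and $\lesssim$ hides absolute constants.

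## 3 Group-Private Parameter-Transfer

### 3.1 Algorithms

For $\mathcal C(V)$, a task with empirical risk $\hat\ell$ receives an initialization $\phi$ and returns a noisy subgradient of the convex function
$$H(\phi)=\min_{\theta\in\Theta}\ \hat\ell(\theta)+\operatorname{pen}(\theta-\phi).\tag{1}$$
A quadratic penalty gives price $k^2$. A norm penalty with slope about $G/\sqrt m$ gives price $m$.

For the other two classes, the meta-learner also learns a privacy mechanism. For $W\succ0$ write $\langle u,v\rangle_W=u^\top W^{-1}v$, with norm $\|\cdot\|_W$. We want a map $F$ that equals the sum of the gradients $x=(x_1,\dots,x_m)$ on typical inputs and satisfies
$$\|F(x)-F(x')\|_W\le K\sqrt{\#\{i:x_i\ne x_i'\}}\qquad\text{for all }x,x'.\tag{2}$$

**Algorithm 1.** Start at any $\phi_1\in\Theta$. For rounds $j=1,\dots,R$:

1. Send $\phi_j$ to $2b$ new tasks. Each computes its gradients $x_i=\nabla\ell_i(\phi_j)$.
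2. The first $b$ tasks release noisy moments of their gradients. From these the meta-learner chooses $W$ and $F$ satisfying (2).
3. The other $b$ tasks each release $\frac1m\big(F(x)+\mathcal N(0,kK^2c^2W)\big)$.
4. The meta-learner averages these releases and takes a projected gradient step.

The output is a random iterate, chosen as in Lemma A.1.

For $\mathcal C(V,\sigma)$ the map is explicit and can be computed by semidefinite programming. Let $w$ be the Euclidean projection of the all-ones vector $\mathbf 1$ onto the convex set
$$\mathcal K(x)=\Big\{w\in[0,1]^m:\sum_iw_i^2x_ix_i^\top\preceq W\Big\},$$
and put $F_W(x)=\sum_iw_i^2x_i$. The map for $\mathcal C_{\rm id}$ is built in Appendix A.

### 3.2 Privacy Guarantees

If changing $k$ records moves a statistic by at most $\Delta$ in Euclidean norm, then adding $\mathcal N(0,c^2\Delta^2I)$ makes it $k$-group private (Dwork and Roth, 2014, Theorem A.1). In each of our protocols a task sends at most one message, and it has this form, after multiplication by $W^{-1/2}$ in step 3. Privacy therefore holds on all inputs, whether or not the tasks are similar.

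**Lemma 3.1.** *The map $F_W$ satisfies (2) with $K=2$. It equals $\sum_ix_i$ whenever $\sum_ix_ix_i^\top\preceq W$.*

*Proof.* The second claim is immediate. Suppose $x,x'$ differ on a set $S$ of size $j$ and have weights $w,w'$. Let $u,u'$ be these weights with the coordinates in $S$ set to zero. Then $u'\in\mathcal K(x)$ and $u\in\mathcal K(x')$. Since $w$ and $w'$ are projections,
$$\|w-u'\|^2\le\|\mathbf 1-u'\|^2-\|\mathbf 1-w\|^2,\qquad\|w'-u\|^2\le\|\mathbf 1-u\|^2-\|\mathbf 1-w'\|^2.$$
Zeroing $j$ coordinates raises the squared distance to $\mathbf 1$ by at most $j$, so the right-hand sides sum to at most $2j$.

Let $A$ have columns $w_iW^{-1/2}x_i$, and define $A'$ likewise. Both have operator norm at most $1$, and $Au'=A'u$. Hence
$$\|F_W(x)-F_W(x')\|_W=\|Aw-A'w'\|=\|A(w-u')-A'(w'-u)\|\le2\sqrt j.\qquad\square$$

### 3.3 Learning Guarantees

The following result is proved in Appendix A.

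**Theorem 3.1.** *There are $k$-group private protocols with the following transfer risks, where $C$ is an absolute constant.*

*(a) On $\mathcal C(V)$: $\tilde O\big(\mathcal R(GV/\sqrt m,\min\{k^2,m\})\big)$, for every $T$.*

*(b) On $\mathcal C(V,\sigma)$: $\tilde O\big(\mathcal R(\beta V^2,\Lambda_\sigma)\big)$, provided $T\ge C\kappa Lc^2dk^2/(1+m\sigma^2)^2$.*

*(c) On $\mathcal C_{\rm id}$: $\tilde O\big(\mathcal R(0,\Lambda_{\rm id})\big)$, provided $T\ge\kappa^2c^2L^C(2dm)^{C\log(2m)}$.*

The first argument of the minimum in $\mathcal R$ is what the test task achieves alone (Hazan and Kale, 2014). The bound of Li et al. contains this quantity as an additive term, and their privacy term does not decrease with $T$. Part (a) removes both floors and needs no smoothness.

In the few-shot regime $d\ge m$, identical tasks have price of order $k$. Part (b) with $\sigma^2=1/d$ already attains this with polynomially many tasks.

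## 4 Lower Bounds

None of the three prices can be improved beyond logarithmic factors. The proof is in Appendix B.

**Theorem 4.1.** *Let $\Theta$ be a Euclidean ball with diameter between $G/(\alpha\sqrt m)$ and $G/\alpha$. Suppose $\delta\le\varepsilon^4/d^2$ and $T\ge\varepsilon^{-2}$. Every $k$-group private protocol, followed by any test-time learner, has worst-case transfer risk*

*(a) $\tilde\Omega\big(\mathcal R(GV/\sqrt m,\min\{k^2,m\})\big)$ on $\mathcal C(V)$;*

*(b) $\tilde\Omega\big(\mathcal R(\min\{\beta V^2,GV/\sqrt m\},\Lambda_\sigma)\big)$ on $\mathcal C(V,\sigma)$;*

*(c) $\tilde\Omega\big(\mathcal R(0,\Lambda_{\rm id})\big)$ on $\mathcal C_{\rm id}$.*

*The terms not involving $V$ arise already for quadratic losses with $\beta=\alpha$ and tasks that all have the same population risk.*

The instance for (a) and (b) gives each task a bulk of records that carry no information about the common minimizer. The mean of the bulk is randomly offset by no more than its sampling error. Rare records, each repeated at most $k$ times with high probability, correct the offset exactly. Group privacy hides each rare value as completely as local DP would.

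Identical tasks have no room for task-specific offsets. In (c), sampling fluctuations take their place: a count based on $n$ records can be resampled by changing only about $\sqrt n$ of them.

Applying Theorem 4.1 with group size $1$ and budget $\varepsilon/k$ shows that the reduction used by Li et al. cannot reach the lower prices, whichever algorithm it is applied to.

**Corollary 4.1.** *Let $\Theta$ be as above, $\delta\le(\varepsilon/k)^4/d^2$ and $T\ge k^2/\varepsilon^2$. Every $(\varepsilon/k,\delta)$ task-global DP protocol has worst-case transfer risk $\tilde\Omega(\mathcal R(0,k^2))$, even on $\mathcal C_{\rm id}$.*

## 5 Conclusions

When tasks are related only through their minimizers, group privacy improves on local DP in the worst case only for groups smaller than $\sqrt m$. Similar gradient distributions move this threshold, as far as $m$ in high dimension.

Several gaps remain. We do not know whether the requirements on $T$ in Theorem 3.1(b,c) are necessary. The protocol in (c) uses quasi-polynomially many tasks and is not computationally efficient. In (b), the upper and lower $V$-terms agree when $V\le G/(\beta\sqrt m)$, but otherwise the rates can differ by a factor of $\sqrt\kappa$.

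## A Proofs of Learning Guarantees

**Setting A.1.** Replacing $\ell(\theta)$ by $\frac\alpha{G^2}\ell(G\theta/\alpha)$, we assume $G=\alpha=1$ and $\beta=\kappa$. Quadratic growth then gives $\|\theta-\theta_{\mathcal P}\|\le2$ on $\Theta$. So the diameter is at most $4$ and every excess risk is at most $2$. Write $\ell^*=\mathbb E\,\ell_{\mathcal P}(\theta_{\mathcal P})$. A quantity is *negligible* if it is at most $(2dmT)^{O(1)}e^{-L}$. Taking $C_0$ large makes it smaller than any fixed inverse power of $2dmT$.

We use three published facts.

**(F1)** For any $\phi_0\in\Theta$ and $n\le\max\{m,T\}$, there is an online algorithm playing $\phi_t\in\Theta$ such that, for all vectors with $\|y_t\|\le Y$ and all $u\in\Theta$,
$$\frac1n\sum_{t=1}^n\langle y_t,\phi_t-u\rangle\le4Y\sqrt{L/n}\,\|u-\phi_0\|+2Ye^{-L}.$$
This is Corollary 5 of Orabona and Pál (2016), with endowment $e^{-L}$, combined with Theorem 3 of Cutkosky and Orabona (2018).

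**(F2)** Let $X$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $B$. Each of
$$X\preceq2\,\mathbb EX+BL\,I,\qquad\mathbb EX\preceq2X+2BL\,I$$
fails with probability at most $de^{-L}$. This is Markov's inequality applied to $\mathbb E\operatorname{tr}\exp\big(tX/B-(e^t-1)\mathbb EX/B\big)\le d$ at $t=\pm1$ (Tropp, 2012, Corollary 3.3 and Lemma 5.8).

**(F3)** A map from a subset of a metric space into a Hilbert space with $\|F(x)-F(x')\|\le K\sqrt{\operatorname{dist}(x,x')}$ extends to the whole space with the same $K$ (Minty, 1970).

**Lemma A.1.** *Let $u\in\Theta$ and $\mathcal E(\phi)\ge\frac14\|\phi-u\|^2$ on $\Theta$. Suppose a query at $\phi$ returns a fresh random vector $y$ with*
$$\mathbb E\langle y,\phi-u\rangle\ge\mathcal E(\phi)-\Delta,\qquad\mathbb E\|y\|^2\le\nu+B\,\mathcal E(\phi),$$
*where $B\ge1$. Then $R\ge8BL$ steps of projected SGD yield $\hat\phi$ with $\mathbb E\,\mathcal E(\hat\phi)\le4\Delta+16L\nu/R+4Re^{-L}$.*

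*Proof.* Use step size $\eta=8L/R\le1/B$. With $a_j=\mathbb E\|\phi_j-u\|^2$ and $e_j=\mathbb E\,\mathcal E(\phi_j)$,
$$a_{j+1}\le a_j-\eta e_j+2\eta\Delta+\eta^2\nu\le(1-\tfrac\eta8)a_j-\tfrac\eta2e_j+2\eta\Delta+\eta^2\nu.$$
Multiply by $(1-\eta/8)^{R-j}$ and sum over $j$, using $a_1\le16$. Output $\phi_j$ with probability proportional to this weight. $\square$

Applied to the test task's own $m$ gradients, the lemma gives risk $O(L/m)$; for $m<8L$ this bound is trivial. We call this the *baseline*. It remains to attain the second argument of the minimum in $\mathcal R$.

In the next two lemmas $U=V/\sqrt m$. If $\mathcal Q$ is regular, we may instead take $U=\kappa V^2$.

**Lemma A.2.** *Transfer risk $\tilde O(\mathcal R(U,k^2))$ is attainable.*

*Proof.* Use the penalty $\frac\lambda2\|\cdot\|^2$ in (1), with $\lambda\ge1$, and let $\hat\theta$ be the minimizer. Then $\nabla H(\phi)=\lambda(\phi-\hat\theta)$. If $k$ records change, strong convexity gives
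$$\lambda\|\hat\theta-\hat\theta'\|^2\le(\hat\ell-\hat\ell')(\hat\theta')-(\hat\ell-\hat\ell')(\hat\theta)\le\tfrac{2k}m\|\hat\theta-\hat\theta'\|.$$
So $y=\nabla H(\phi)+\mathcal N(0,(2kc/m)^2I)$ is private. The case $k=1$ and the usual replace-one argument give $\mathbb E[\ell_{\mathcal P}(\hat\theta)-\hat\ell(\hat\theta)]\le2/(\lambda m)$.

Define
$$\mathcal E(\phi)=\mathbb E\big[\ell_{\mathcal P}(\hat\theta)+\tfrac\lambda2\|\hat\theta-\phi\|^2\big]-\ell^*.$$
This bounds the risk of a test task that outputs $\hat\theta$. By quadratic growth, $\mathcal E(\phi)\ge\frac14\mathbb E\|\phi-\theta_{\mathcal P}\|^2\ge\frac14\|\phi-\phi^*\|^2$.

We have $\mathbb EH(\phi)\ge\ell^*+\mathcal E(\phi)-2/(\lambda m)$. Taking $\theta=\theta_{\mathcal P}$ in (1) gives $\mathbb EH(\phi^*)\le\ell^*+\lambda V^2$. By convexity of $H$, Lemma A.1 applies with
$$u=\phi^*,\quad\Delta=\lambda V^2+\frac2{\lambda m},\quad B=2\lambda,\quad\nu=\frac{4k^2c^2d}{m^2},\quad R=T.$$
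Take $\lambda=\min\{T/(16L),1/(V\sqrt m)\}$. In the regular case, taking $\theta=\phi^*$ in (1) replaces $\lambda V^2$ by $\kappa V^2$, and we take $\lambda=T/(16L)$. If the chosen $\lambda$ is below $1$, the baseline suffices. $\square$

**Lemma A.3.** *Transfer risk $\tilde O(\mathcal R(U,m))$ is attainable, even for $k=m$.*

*Proof.* Let $\tau=4\sqrt{L/m}$ and use the penalty $2\tau\|\cdot\|$ in (1). Then $H$ is $2\tau$-Lipschitz on $\mathbb R^d$, so a subgradient plus $\mathcal N(0,(4\tau c)^2I)$ is a private message $y$. Define
$$\mathcal E(\phi)=\mathbb E_{\mathcal P}\min_{u\in\Theta}\big[\ell_{\mathcal P}(u)+\tau\|u-\phi\|\big]-\ell^*.$$
A test task that runs (F1) from $\phi$ and averages its iterates has risk at most $\mathcal E(\phi)+2e^{-L}$.

*Comparing $H$ with $\mathcal E$.* Fix $\mathcal P$ and the minimizing $u$. By optimality there is $v$ with $\|v\|\le\tau$, $\langle v,u-\phi\rangle=\tau\|u-\phi\|$, and $\langle\nabla\ell_{\mathcal P}(u)+v,\theta-u\rangle\ge0$ on $\Theta$. Let $\xi=\nabla\hat\ell(u)-\nabla\ell_{\mathcal P}(u)$. Then $\hat\ell(\theta)\ge\hat\ell(u)+\langle\xi-v,\theta-u\rangle$. Writing $\theta-u=(\phi-u)+(\theta-\phi)$ gives
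$$H(\phi)\ge\hat\ell(u)+\tau\|u-\phi\|+\langle\xi,\phi-u\rangle-4(\|\xi\|-\tau)_+.$$
Here $\mathbb E\xi=0$ and $\|\xi\|\le2$, and McDiarmid's inequality gives $\mathbb P[\|\xi\|>\tau]\le e^{-L}$. Hence $\mathbb EH(\phi)\ge\ell^*+\mathcal E(\phi)-8e^{-L}$.

As in Lemma A.2, $\mathbb EH(\phi^*)\le\ell^*+\tilde O(U)$. So $\mathbb E\langle y,\phi-\phi^*\rangle\ge\mathcal E(\phi)-\Delta$ with $\Delta=\tilde O(U)+8e^{-L}$.

*The meta-update.* Clip each message to norm $Y=2\tau+4\tau c(\sqrt d+\sqrt{2L})$. By Gaussian concentration this moves its mean by at most $Ye^{-L}$. Run $\lceil2L\rceil$ epochs of (F1), each on $n=\lfloor T/\lceil2L\rceil\rfloor$ new tasks. Each epoch outputs a uniformly random iterate, which starts the next epoch.

Let $\gamma=4Y\sqrt{L/n}$. If $n=0$ or $2\gamma>\tau$, then $T=\tilde O(d/\varepsilon^2)$ and the baseline suffices. Otherwise $Ye^{-L}$ is negligible. Quadratic growth, the inequality $a^2/2\ge2\gamma a-2\gamma^2$ and Jensen's inequality give
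$$\mathcal E(\phi)\ge2\gamma\|\phi-\phi^*\|-2\gamma^2.$$
So, up to negligible terms, an epoch started at $\phi_0$ ends with expected $\mathcal E$ at most
$$\Delta+\gamma\|\phi_0-\phi^*\|\le\Delta+\gamma^2+\tfrac12\mathcal E(\phi_0).$$
The final value is at most $2\Delta+2\gamma^2$ plus a negligible term, and $\gamma^2=\tilde O(d/(\varepsilon^2mT))$. $\square$

These two lemmas prove part (a). They also prove (b) and (c) whenever the price is $k^2$ or $m$.

**Lemma A.4.** *Let $\mathcal Q$ be regular. Run Algorithm 1 with $R=\lceil32\kappa L\rceil$ and $b=\lfloor T/(2R)\rfloor\ge1$. Suppose that at every query point $\|F\|\le m$, $kK^2c^2\operatorname{tr}W\le\Xi$, and $\mathbb E\|F(x)-\sum_ix_i\|$ is negligible for each task in step 3. Then the output has transfer risk $\lesssim\kappa V^2+\frac L{mT}(1+\Xi/m)$.*

*Proof.* Let $\mathcal E(\phi)=\mathbb E\,\ell_{\mathcal P}(\phi)-\ell^*$. This function is convex and at least $\frac12\|\phi-\phi^*\|^2$, and $\mathcal E(\phi^*)\le\kappa V^2$. The average $\bar x$ of the $mb$ raw gradients has mean $\nabla\mathcal E(\phi)$. By regularity,
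$$\mathbb E\|\bar x\|^2\le\mathbb E\|\nabla\ell_{\mathcal P}(\phi)\|^2+\tfrac1{mb}\le2\kappa\,\mathcal E(\phi)+\tfrac1{mb}.$$
The averaged release is $\bar x$, plus an error of norm at most $2$ and negligible expected norm, plus conditionally centered noise. Lemma A.1 applies with $B=4\kappa$ and, up to negligible terms, $\Delta=\kappa V^2$ and $\nu=\frac2{mb}+\frac\Xi{m^2b}$. $\square$

**Proof of Theorem 3.1(b).** Put $s=1+m\sigma^2\ge m/d$. We may assume $\Lambda_\sigma=ks$, so $s\le k$. The hypothesis on $T$ gives $b\ge c^2k^2d/s^2\ge d\ge m/s$.

In step 2, each task releases $\sum_ix_ix_i^\top$ with $\mathcal N(0,(2kc)^2)$ noise in every entry. This is private, since the Frobenius sensitivity is at most $2k$. Let $\bar A$ be the average of the noiseless matrices. Except with probability $e^{-L}$, the averaged noise has operator norm at most
$$\frac{2kc}{\sqrt b}\big(2\sqrt d+\sqrt{2L}\big)\le sL.$$
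Among positive semidefinite matrices of trace at most $m$, let $\tilde A$ be closest in operator norm to the noisy average. Then $\|\tilde A-\bar A\|\le2sL$. By (F2), except with negligible probability,
$$m\bar M\preceq2\bar A+\tfrac{2mL}bI\preceq2\tilde A+6sL\,I.$$

Set $W=8\tilde A+25sL\,I$ and $F=F_W$. For a task $\mathcal P$ in step 3, (F2) gives, except with negligible probability,
$$\sum_ix_ix_i^\top\preceq2mM_{\mathcal P}+L\,I\preceq4m\bar M+sL\,I\preceq W.$$
On this event $F(x)=\sum_ix_i$. We always have $\|F\|\le m$ and $\operatorname{tr}W\le33dsL$. Lemmas 3.1 and A.4 finish the proof with $\Xi\lesssim c^2dksL$. $\square$

Part (c) needs to control every subset of a sample in every direction. The next lemma does this by the Gaussian perturbation argument behind PAC-Bayes margin bounds (Langford and Shawe-Taylor, 2002).

**Lemma A.5.** *Let $x_1,\dots,x_m$ be i.i.d. from a law $\rho$ on the unit ball of a Euclidean space. Let $p=\lceil\log(2m)\rceil$ and $|u|_\rho=(\mathbb E_{g\sim\rho}\langle g,u\rangle^{2p})^{1/(2p)}$. With probability at least $1-e^{-L}$, for all $u$ and all $S\subseteq[m]$,*
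$$\sum_{i\in S}|\langle x_i,u\rangle|\le2|S|\,|u|_\rho+24\sqrt{|S|L}\,\|u\|.\tag{3}$$

*Proof.* Let $N(v)=\#\{i:|\langle x_i,v\rangle|>2|v|_\rho\}$. For fixed $v$, each index is counted with probability at most $4^{-p}\le1/m$, so $\mathbb Ee^{N(v)}\le e^2$. Let $\xi$ be standard Gaussian. With probability at least $1-e^{-L}$ over the sample, $\mathbb E_\xi e^{N(\xi)}\le e^{L+2}$. The Donsker–Varadhan inequality then gives, for every $u$,
$$\mathbb E_\xi N(u+\xi)\le\|u\|^2/2+L+2.$$

We have $\mathbb E|\xi|_\rho^{2p}\le(2p)^p$ and $p\le L$. So each of the events $|\xi|_\rho\le2\sqrt{2L}$ and $|\langle x_i,\xi\rangle|\le2$ has probability at least $3/4$. Any index with $|\langle x_i,u\rangle|>2|u|_\rho+8\sqrt L$ is therefore counted by $N(u+\xi)$ with probability at least $1/2$. There are thus at most $\|u\|^2+2L+4$ such indices.

For $j>4L+8$, apply this to $u$ rescaled to squared norm $j/2$. It shows that the $j$-th largest value of $|\langle x_i,u\rangle|$ is at most $2|u|_\rho+12\sqrt{L/j}\,\|u\|$. For smaller $j$ this bound is trivial. Sum over $j\le|S|$. $\square$

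**Proof of Theorem 3.1(c).**

*Localization.* Let $r=1/(4\kappa m)$. Spend half of the tasks on $O(L)$ independent runs of the protocol in Lemma A.2. By the hypothesis on $T$, each resulting initialization is within $r/3$ of $\phi^*$ with probability at least $3/4$. Choose one that is within $2r/3$ of a majority of them. Except with probability $e^{-L}$, it is within $r$ of $\phi^*$.

Intersect $\Theta$ with the ball of radius $r$ around this point. There $\|\nabla\ell_{\mathcal P}\|\le1/(2m)$. Run Algorithm 1 on this domain with the remaining tasks, rounding all gradients to a finite $e^{-L}$-net $\mathcal X$ of the unit ball. Rounding has negligible effect, and the mean of a rounded gradient has norm at most $1/m$.

*Learning $W$.* In step 2, each task releases $(x_1^{\otimes2},x_1^{\otimes2p})+\mathcal N(0,9c^2I)$, which is private. The hypothesis on $T$ makes $b$ at least a large constant times $c^2Ld^{2p}m^{4p}$. So the average is within $m^{-2p}/2$ of its mean in Euclidean norm, except with negligible probability.

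Let $\mathcal D$ be the set of laws on $\mathcal X$ whose moments are this close to the average and whose mean has norm at most $1/m$. It contains the true law except with negligible probability. If $\mathcal D$ is empty, take $W=I$ and $F=0$. Otherwise let $M$ be the second-moment matrix of some member, and set
$$W=I+(mM)^{1/2},\qquad\text{so that}\quad\operatorname{tr}W\le d+\sqrt{md}.$$
Define $|\cdot|_\rho$ using $\langle\cdot,\cdot\rangle_W$. For $\rho,\rho'\in\mathcal D$, closeness of the moments gives
$$m\,\mathbb E_\rho gg^\top\preceq mM+I\preceq W^2,\qquad|u|_\rho\le|u|_{\rho'}+1\quad\text{if }\|u\|\le m.\tag{4}$$

*Typical datasets.* Write $Z=\sum_ix_i$. Call $x\in\mathcal X^m$ *$\rho$-typical* if $|Z|_\rho\le4L$ and (3) holds for the inner product $\langle\cdot,\cdot\rangle_W$. We claim that a sample from $\rho\in\mathcal D$ is $\rho$-typical except with probability $2e^{-L}$.

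Lemma A.5 handles (3). For fixed $g\in\mathcal X$, the terms $\langle g,x_i\rangle_W$ lie in $[-1,1]$. Their means sum to at most $1$ in absolute value, and by (4) their second moments sum to at most $1$. Since $e^t\le1+t+t^2$ on $[-1,1]$, we get $\mathbb Ee^{|\langle g,Z\rangle_W|}\le2e^2$. By Markov's inequality, $\mathbb E_{g\sim\rho}e^{|\langle g,Z\rangle_W|}\le e^{L+3}$ except with probability $e^{-L}$. Then $\mathbb P_g[|\langle g,Z\rangle_W|>L+3+t]\le e^{-t}$, which gives $|Z|_\rho\le L+3+2p\le4L$.

*Building $F$.* Let $x$ be $\rho$-typical and $x'$ be $\rho'$-typical, with $\rho,\rho'\in\mathcal D$. Suppose they differ on a set $S$ of size $j$, and put $u=Z-Z'$. By (4), both $|u|_\rho$ and $|u|_{\rho'}$ are at most $9L$. Applying (3) to both datasets,
$$\|u\|_W^2=\sum_{i\in S}\langle x_i-x_i',u\rangle_W\le36jL+48\sqrt{jL}\,\|u\|_W.$$
Hence $\|u\|_W\le49\sqrt{jL}$. So the sum satisfies (2) with $K=49\sqrt L$ on the datasets that are typical for some member of $\mathcal D$.

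Extend it to $\mathcal X^m$ by (F3), using the Hamming metric. Then project, in the norm $\|\cdot\|_W$, onto $\{z:\|z\|\le m\}$. This preserves (2) and the values on typical datasets. Lemma A.4 now applies with $\Xi\lesssim c^2kL(d+\sqrt{md})$. $\square$

## B Proofs of Lower Bounds

**Setting B.1.** Assume the hypotheses of Theorem 4.1 with $G=\alpha=1$, and center $\Theta$ at the origin. Its radius lies in $[\frac1{2\sqrt m},\frac12]$. Instances 1–3 use the losses
$$\ell_z(\theta)=\tfrac12\|\theta\|^2-\langle z,\theta\rangle,\qquad\|z\|\le\tfrac12.$$
If $\|\mathbb Ez\|\le1/(2\sqrt m)$, the task is regular with $\kappa=1$ and has excess risk $\frac12\|\theta-\mathbb Ez\|^2$.

Each of these instances has a parameter $\mu\in[-r,r]^{d'}$, and $\mathbb Ez$ is a known multiple of $\mu$. Task $t$'s dataset is a fixed function of a latent variable $X_t$. The variables $X_0,\dots,X_T$ are i.i.d., and task $0$ is the test task. Let $S(X)$ be the score of $X$ with respect to $\mu$.

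**Lemma B.1.** *Suppose that $\mathbb E\|S\|^2\le I_0$ and $\mathbb E\|\mathbb E[S(X_t)\mid\Pi]\|^2\le I_1$ for all $\mu$ and all $t\ge1$. Then every estimator based on $(X_0,\Pi)$ satisfies*
$$\sup_\mu\mathbb E\|\hat\mu-\mu\|^2\ge\frac{d'^2}{\pi^2d'/r^2+I_0+TI_1}.$$

*Proof.* This is the van Trees argument (Gill and Levit, 1995). We may assume that $\hat\mu$ lies in the cube. Use the prior $q(\mu)=\prod_j\frac1r\cos^2\frac{\pi\mu_j}{2r}$, for which $\mathbb E\|\nabla\log q\|^2=\pi^2d'/r^2$. Integration by parts, followed by conditioning on $(\mu,X_0,\Pi)$, gives
$$\mathbb E\Big\langle\hat\mu-\mu,\ \nabla\log q(\mu)+S(X_0)+\sum_{t\ge1}\mathbb E[S(X_t)\mid\mu,\Pi]\Big\rangle=d'.$$

Given the earlier transcript, each message depends on one party's data and coins only. By induction, the $X_t$ remain independent given $(\mu,\Pi)$. For $t\ne t'$, the two conditional scores therefore have expected inner product $\mathbb E\langle S(X_t),S(X_{t'})\rangle=0$. The other cross terms vanish because scores are centered given $\mu$ and $X_0$ is independent of $\Pi$ given $\mu$. Apply Cauchy–Schwarz. $\square$

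**Lemma B.2.** *Fix $\mu$ and a training task. Let $(X,X')$ be a coupling of two copies of its latent variable whose datasets differ in at most $k$ records, except with negligible probability. Let $Y=Y(X)$ satisfy*
$$\mathbb E[Y\mid X']=0,\qquad\mathbb E[YY^\top\mid X']\preceq J\,I,\qquad\mathbb E\|Y\|^4\le3d^2J^2.$$
*Then $\mathbb E\|\mathbb E[Y\mid\Pi]\|^2\lesssim\varepsilon^2J$.*

*Proof.* Let $\Pi'$ be the transcript generated from $X'$ in place of $X$. It has the same law as $\Pi$. Let $f$ and $f'$ be densities of $(Y,\Pi)$ and $(Y,\Pi')$ with respect to a common measure. These laws are $(\varepsilon,\delta')$-indistinguishable, where $\delta'$ exceeds $\delta$ by a negligible amount. Since $T\ge\varepsilon^{-2}$, we have $\delta'\le2\varepsilon^4/d^2$. Therefore
$$|f-f'|\le(e^\varepsilon-1)f'+h,\qquad h=(f-e^\varepsilon f')_++(e^{-\varepsilon}f'-f)_+,$$
where $\int h\le2\delta'$ and $h\le f+f'$.

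Let $\Psi(\Pi)=\mathbb E[Y\mid\Pi]$ and $a^2=\mathbb E\|\Psi\|^2$. The mean of $\langle Y,\Psi\rangle$ is $a^2$ under $f$ and $0$ under $f'$. By Cauchy–Schwarz and Hölder's inequality,
$$a^2\le(e^\varepsilon-1)\sqrt J\,a+(2\delta')^{1/4}(6d^2J^2)^{1/4}\sqrt2\,a\lesssim\varepsilon\sqrt J\,a.\qquad\square$$

**Clamping.** Instances 1 and 2 build vectors $x$ from standard Gaussians and set $z=x/(C_1\sqrt{dL})$, for a large constant $C_1$. In the actual tasks, every Gaussian coordinate is clamped to $[-\sqrt{2L},\sqrt{2L}]$. We check membership in the classes for these tasks.

We apply Lemmas B.1 and B.2 to the unclamped experiment, with each $z$ projected onto the ball of radius $1/2$. The two experiments produce the same data except with negligible probability. Since $\hat\mu$ lies in the cube, their risks differ negligibly.

**Instance 1: price $k$ in every class.** This is the standard fixed-partition argument. Let $x=\mu+\xi$ with $\xi\sim\mathcal N(0,I_d)$, and let $r=1/\sqrt m$. This gives a member of $\mathcal C_{\rm id}$, which is contained in the other classes. The score is $\sum_i\xi_i$, so $I_0=md$.

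Split the records into $\lceil m/k\rceil$ groups of size at most $k$. Resampling one group lets us apply Lemma B.2 to its part of the score, with $J=k$. The triangle inequality in $L^2$ gives $I_1\lesssim\varepsilon^2m^2/k$. Also $I_1\le md$. By Lemma B.1 the risk is
$$\gtrsim\frac1{dL}\cdot\frac{d^2}{md+T\min\{md,\varepsilon^2m^2/k\}}\gtrsim\frac{\mathcal R(0,k)}L.$$

**Instance 2: price $\Lambda_\sigma$.** Write $\Lambda=\Lambda_\sigma$. By Instance 1 we may assume $\Lambda\ge Lk$. Then $k\ge L$, $m\sigma^2\ge1$ and $\Lambda\le2km\sigma^2$. Set
$$N=\min\{d,\lfloor m/\Lambda\rfloor\},\qquad r=\frac{\sqrt{N\Lambda}}m\le\frac1{\sqrt m},\qquad p=\frac k{8m},\qquad q=1-Np\ge\frac12.$$
Use $N$ disjoint blocks of $\lfloor d/N\rfloor$ coordinates, so that $d'\ge d/2$.

A task is indexed by $\zeta\sim\mathcal N(0,I_{d'})$. Let $A=\mu+r\zeta$, and let $A_a$ be its restriction to block $a$, padded with zeros. Each record receives an independent label and equals
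$$x=\begin{cases}\xi-r\zeta/q,\text{ with fresh }\xi\sim\mathcal N(0,I_{d'}),&\text{label }0\text{ (probability }q),\\A_a/p,&\text{label }a\in[N]\text{ (probability }p\text{ each)}.\end{cases}$$

*Membership.* For every $\zeta$, the mean of $x$ is $-r\zeta+A=\mu$. So all tasks have the same population risk. After clamping, $\|A_a\|^2\lesssim dL\Lambda/m^2$. Since $\Lambda\le k^2$, every record has $\|x\|^2\lesssim dL$.

The only part of $\mathbb E\,xx^\top$ that depends on the task is
$$\frac{r^2}q\zeta\zeta^\top+\frac1p\sum_aA_aA_a^\top\succeq0.$$
The blocks are disjoint, so its norm is $\lesssim dL/m+dL\Lambda/(km)\lesssim dL\sigma^2$. For large $C_1$ this gives $M_{\mathcal P}\preceq\bar M+\sigma^2I$. Hence $\mathcal Q\in\mathcal C(0,\sigma)$.

*Information.* Let $X$ consist of the labels, the $n_0\le m$ records with label $0$, and $A$. The law of the first two parts does not depend on $\mu$. Given them, $A$ is Gaussian with mean $\mu$ plus a known vector and covariance $\omega^2I$, where
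$$\omega^2=\frac{r^2}{1+n_0r^2/q^2}\ge\frac{r^2}5.$$
The score is thus conditionally $\mathcal N(0,\omega^{-2}I)$, and $I_0\le5d/r^2$.

Obtain $X'$ by resampling $A_a$ given everything else. Only records with label $a$ change. There are more than $k$ of them with probability at most $\binom mkp^k\le(e/8)^k\le e^{-L}$. Lemma B.2 applies to block $a$ of the score with $J=5/r^2$. The blocks are orthogonal, so $I_1\lesssim N\varepsilon^2/r^2$. By Lemma B.1 the risk is
$$\gtrsim\frac1{dL}\cdot\frac{d^2r^2}{d+TN\varepsilon^2}\gtrsim\frac1L\min\Big\{r^2,\frac{d\Lambda}{\varepsilon^2m^2T}\Big\}.$$
If $N=d$, the second argument is the smaller one, because $T\varepsilon^2\ge1$. Otherwise $r^2\ge1/(2m)$. Together with Instance 1, this gives $\tilde\Omega(\mathcal R(0,\Lambda_\sigma))$.

**Instance 3: price $\Lambda_{\rm id}$.** By Instance 1 we may assume $\Lambda_{\rm id}\ge3Lk$. Set
$$n=\min\Big\{\frac md,\frac{k^2}{8L}\Big\}\ge L,\qquad h=\min\Big\{d,\Big\lfloor\frac k{\sqrt{8nL}}\Big\rfloor\Big\}\ge1,\qquad r=\frac1{2\sqrt n}.$$
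Then $nh\gtrsim\Lambda_{\rm id}/L$. A record receives each label $j\in[d]$ with probability $n/m$. It then equals $z=\pm e_j/2$, where the sign has mean $\mu_j$. With the remaining probability, $z=0$. The mean $\mathbb Ez=\frac n{2m}\mu$ has norm at most $1/(4\sqrt m)$, so this gives a member of $\mathcal C_{\rm id}$.

Let $n_j$ count the records with label $j$. Generate their signs by drawing $K_j\sim\operatorname{Bin}(n_j,\frac{1+\mu_j}2)$ and a uniform ordering of these records, and making the first $K_j$ signs positive. Let $X$ consist of the labels, orderings and counts $K_j$. Given the labels, the coordinates of the score are independent. Coordinate $j$ is a sum of $n_j$ independent centered terms bounded by $2$. Thus $I_0\le4nd$.

Split $[d]$ into at most $2d/h$ blocks of size at most $h$. Obtain $X'$ by resampling the $K_j$ in one block. Except with negligible probability, all $n_j\le8n$ and, by Hoeffding's inequality, all $|K_j-K_j'|\le\sqrt{8nL}$. At most $h\sqrt{8nL}\le k$ records then change.

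Apply Lemma B.2, with $J=32n$, to this block of the score multiplied by the indicator that all $n_j\le8n$. The discarded part has negligible second moment. Summing over blocks gives $I_1\lesssim\varepsilon^2nd/h$. By Lemma B.1 the risk is
$$\gtrsim\frac{n^2}{m^2}\cdot\frac{d^2}{nd+T\varepsilon^2nd/h}\gtrsim\min\Big\{\frac{nd}{m^2},\frac{d\,nh}{\varepsilon^2m^2T}\Big\}.$$
If $n=m/d$, the first argument is $1/m$. Otherwise $h=1$ and the second argument is the smaller one. Together with Instance 1, this gives $\tilde\Omega(\mathcal R(0,\Lambda_{\rm id}))$.

**Instance 4: the $V$-term.** For $V>0$, let $v=\min\{V,1/(16\sqrt m)\}$ and $a=\min\{\kappa,1/(16v\sqrt m)\}\ge1$. For the class $\mathcal C(V)$, read $\kappa=\infty$. Use the losses
$$\tfrac12\|\theta\|^2+\psi(\theta_1)-z\theta_1,\qquad\psi'(t)=(a-1)\max\{-v,\min\{t,v\}\},\qquad z\in\{\pm\tfrac14\}.$$
They are convex, $a$-smooth and have gradients of norm at most $1$ on $\Theta$. Let $\mathcal Q$ be uniform on the two tasks with $\mathbb Ez=\pm av$. Their risks are $1$-strongly convex, with stationary points $\pm ve_1$. A uniform mixture of two tasks always satisfies $M_{\mathcal P}\preceq2\bar M$.

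The transcript is independent of the test task. Since $av\le1/(16\sqrt m)$, the two laws of the test sample have KL divergence at most $1/6$. By Pinsker's inequality, $\hat\theta_1$ fails to have the correct sign with probability at least $1/3$. The excess risk is then at least
$$\tfrac12av^2\gtrsim\min\{\kappa V^2,\,V/\sqrt m,\,1/m\}.$$

**Proof of Theorem 4.1.** Instances 1 and 3 give (c). The largest of the bounds from Instances 1, 2 and 4 gives (b). Part (a) follows in the same way, using Instance 2 with $\sigma=1$, where $\Lambda_\sigma=\min\{k^2,m\}$, and Instance 4 with $\kappa=\infty$. $\square$
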